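# Decision Uncertainty in Convex Multiobjective Optimization: Sharp Local-to-Global Bounds for Perturbations in a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

If solutions of a multiobjective problem can only be realized up to an error, the robust counterpart compares sets of outcomes. It is nonconvex even for convex objectives. We determine how much convexity survives when the feasible set is convex, the objectives are convex with Lipschitz gradients, and the errors lie in a Euclidean ball of radius $\varepsilon$. We use a nondegeneracy condition which, for two objectives, says that both gradients stay away from zero on the ball around the solution. First, under this condition, every locally decision robust weakly efficient solution is globally so up to an error $O(\varepsilon^3)$, and up to $O(\varepsilon^4)$ for strongly convex objectives. Both exponents are optimal for these classes, and the constants do not depend on the numbers of variables and objectives. Second, up to the same error, one convex semi-infinite problem attains at least half of the best possible improvement of a given solution. For a fixed number of convex quadratic objectives on a polytope, this yields a pseudo-polynomial approximation algorithm. Without the nondegeneracy condition, deciding efficiency is strongly coNP-hard already for two strongly convex quadratic objectives and no constraints.

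## 1 Introduction

A computed design is rarely built exactly as planned. Eichfelder, Krüger and Schöbel [EKS17] model this *decision uncertainty* for multiobjective problems by assigning to a solution $x$ the set $f_Z(x)=\{f(x+z)\mid z\in Z\}$ of its possible outcomes. Comparing these sets as in [EIS14] leads to *decision robust efficiency*. For linear objectives they reduce the resulting set-valued problem to a deterministic one, and they propose to look for solution techniques for further structured classes.

The natural next class is that of convex objectives. With one objective, the robust counterpart is then convex, so local solutions are global. For a strictly convex quadratic function and a ball it is even a semidefinite program [LP09]. With several objectives this reasoning breaks down. The convexity result [EKS17, Prop. 14] concerns the sets $f_Z(x)+K$, where $K$ is the ordering cone, whereas efficiency depends on the sets $f_Z(x)-K$.

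Solution approaches have since been based on scalarization [BF17], on branch and bound [ENR20], and on vectorization and epigraphical reformulations [EQR22, EQ24]. Convex scalarizations in general miss efficient solutions, and the other approaches lead to nonconvex global optimization.

In this work we show that, for perturbations in a small ball, the robust counterpart of a smooth convex problem is much closer to a convex problem than its image sets suggest. These sets deviate from convexity by the order $\varepsilon^2$. Nevertheless, a locally efficient solution can be improved globally by at most
$$\min\Big\{2L\varepsilon^2,\ \frac{96L^2\varepsilon^3}{\gamma},\ \frac{256L^4\varepsilon^4}{\sigma\gamma^2}\Big\}.$$
Here $L$ is the Lipschitz constant of the gradients and $\sigma\ge0$ is the modulus of strong convexity. For the componentwise order, $\gamma\geq0$ measures how far the ball is from being critical for the problem with one objective deleted. None of the three exponents can be increased.

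The setting is fixed in Section 2. Section 3 contains the geometric core, a substitute for Polyak's convexity principle at critical points. The main theorem, a descent method and an optimality condition are derived in Section 4 and compared with earlier work in Section 5. Section 6 treats the computational complexity for quadratic objectives. Appendix A shows that the exponents $3$ and $4$ are sharp.

## 2 Decision Robust Efficiency and the Efficiency Gap

Let $k\ge2$, let $K\subseteq\mathbb R^k$ be a closed, convex, pointed and solid cone with dual cone $K^*$, and write $a\leqq b$ for $b-a\in K$. We fix $e\in\operatorname{int}(K)$ and set
$$\Lambda:=\{\lambda\in K^*\mid\langle\lambda,e\rangle=1\}.$$
This is a compact convex set of dimension $k-1$, and $\partial\Lambda$ denotes its relative boundary. We have $a\leqq b$ if and only if $\langle\lambda,a\rangle\le\langle\lambda,b\rangle$ for all $\lambda\in\Lambda$. For $K=\mathbb R^k_+$ we take $e=(1,\dots,1)$, so that $\Lambda$ is the unit simplex. All norms are Euclidean.

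Throughout, we make three assumptions.

- The perturbation set is $Z=\{z\in\mathbb R^n\mid\|z\|\le\varepsilon\}$ with $\varepsilon>0$.
- The set $X=\{x\mid x+Z\subseteq\Omega\}$ of decision robust feasible solutions is nonempty, closed and convex. The last two properties hold if the feasible set $\Omega$ has them.
- The function $f\colon\mathbb R^n\to\mathbb R^k$ is differentiable, and there are $L>0$ and $\sigma\in[0,L]$ such that for all $p,q$
$$\tfrac\sigma2\|q-p\|^2e\ \leqq\ f(q)-f(p)-Df(p)(q-p)\ \leqq\ \tfrac L2\|q-p\|^2e.\tag{1}$$

Put $f_\lambda:=\langle\lambda,f\rangle$. By [Nes04, Thm. 2.1.5], for each $\lambda\in\Lambda$ the gradient $\nabla f_\lambda$ is $L$-Lipschitz and
$$f_\lambda(q)\ge f_\lambda(p)+\langle\nabla f_\lambda(p),q-p\rangle+\tfrac1{2L}\|\nabla f_\lambda(q)-\nabla f_\lambda(p)\|^2.\tag{2}$$

**Definition 1** ([EKS17])**.** *A solution $x\in X$ is* decision robust [weakly/·/strictly] efficient *if no $y\in X\setminus\{x\}$ satisfies*
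$$f_Z(y)\subseteq f_Z(x)-[\operatorname{int}(K)\,/\,K\setminus\{0\}\,/\,K].$$
*We add the word* locally *if this is required only for $y$ in a neighborhood of $x$.*

We abbreviate $T(x):=f_Z(x)-K$. This set is closed, and its interior is $f_Z(x)-\operatorname{int}(K)$. A point $a\in T(x)$ lies on its boundary if and only if $a+te\notin T(x)$ for all $t>0$.

**Definition 2.** *The* efficiency gap *of $x\in X$ is*
$$\delta(x):=\sup\{m\in\mathbb R\mid f_Z(y)+me\subseteq T(x)\text{ for some }y\in X\}\ \ge0.$$

This is the usual measure of approximate efficiency, compare [EQR22]. Since $f_Z(y)$ is compact, $x$ is decision robust weakly efficient if and only if $\delta(x)=0$.

**Definition 3.** *The* nondegeneracy constant *at $x$ is*
$$\gamma(x):=\min\{\|\nabla f_\lambda(p)\|\mid\lambda\in\partial\Lambda,\ p\in x+Z\}.$$

Only weights on the boundary of $\Lambda$ enter. For $K=\mathbb R^2_+$, the number $\gamma(x)$ is the smallest norm of $\nabla f_1$ or $\nabla f_2$ on $x+Z$. For $K=\mathbb R^k_+$, it is positive unless $x+Z$ contains an unconstrained weakly efficient solution for some $k-1$ of the objectives. In particular, the ball may meet the efficient set of $f$. Moreover,
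$$\gamma(x)\ge\min_{\lambda\in\partial\Lambda}\|\nabla f_\lambda(x)\|-L\varepsilon,$$
so $\gamma(x)$ stays bounded away from zero as $\varepsilon\to0$ whenever this minimum is positive.

## 3 Properties of the Sets $f_Z(x)-K$

The sets $T(x)$ need not be convex, however small $\varepsilon$ is.

**Example 4.** Let $K=\mathbb R^2_+$, $\varepsilon\le1/8$ and $f(t,w)=(2t^2+w^2+t,\ 2t^2+w^2-t)$. Then $\gamma(0)\ge1/2$. The midpoint of $f(\varepsilon,0)$ and $f(-\varepsilon,0)$ is $2\varepsilon^2e$. On $Z$ we have $\min\{f_1,f_2\}\le\varepsilon^2+t^2-|t|\le\varepsilon^2$. Hence $me\notin T(0)$ for all $m>\varepsilon^2$.

For $p\in x+Z$, linearizing $f$ at $p$ gives the closed convex set
$$E_x(p):=\{f(p)+Df(p)(q-p)\mid q\in x+Z\}-K.$$
By (1),
$$f(p)\in E_x(p)\subseteq T(x)\subseteq E_x(p)+2L\varepsilon^2e.\tag{3}$$
We show that the last inclusion improves considerably near a boundary point of $T(x)$. The following theorem of the alternative prepares the proof.

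**Lemma 5.** *Let $A\in\mathbb R^{k\times n}$ satisfy $\|A^\top\lambda\|\ge\gamma>0$ for all $\lambda\in\partial\Lambda$. Let $\Delta\ge0$, $u\leqq\Delta e$ and $r:=2\Delta/\gamma$. Then there is $v$ with $\|v\|\le r$ such that*
$$Av\geqq u\qquad\text{or}\qquad Av=u-ce\ \text{ for some }c\in\mathbb R.$$

*Proof.* If $\Delta=0$, take $v=0$. Otherwise let $C:=\{Av\mid\|v\|\le r\}$ and suppose that $u\notin C-K$. Separation yields $\lambda\in\Lambda$ with $\langle\lambda,u\rangle>r\|A^\top\lambda\|$. Hence $\langle\lambda,u\rangle>0$ and $\|A^\top\lambda\|<\Delta/r=\gamma/2$. In particular, $\lambda\notin\partial\Lambda$.

Let $\nu\ne0$ be orthogonal to $e$. There is $\theta>0$ with $\lambda':=\lambda+\theta\nu\in\partial\Lambda$, and then
$$\theta\|A^\top\nu\|\ge\gamma/2,\qquad\theta\langle\nu,u\rangle=\langle\lambda',u\rangle-\langle\lambda,u\rangle\le\Delta.$$
Thus $\langle\nu,u\rangle\le r\|A^\top\nu\|$ for all $\nu\perp e$. Consequently, $u$ cannot be strictly separated from the closed convex set $C+\mathbb Re$, and so it belongs to this set. □

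The slack $\vartheta$ in the next theorem is needed only in Section 6.1. Until then $\vartheta=0$, so that $a$ is a boundary point of $T(x)$.

**Theorem 6.** *Let $\gamma(x)>0$, $\kappa:=8L\varepsilon/\gamma(x)$ and $\vartheta\ge0$. Let $p\in x+Z$ and $a\leqq f(p)$, and suppose that $a+te\notin T(x)$ for all $t>\vartheta$. Then for all $\Delta\ge0$*
$$b\in T(x),\quad b\leqq a+\Delta e\qquad\Longrightarrow\qquad b-(\kappa\Delta+\vartheta)e\in E_x(p).$$

*Proof.* Choose $q\in x+Z$ with $b\leqq f(q)$. Put
$$A:=Df(p),\quad u:=b-a,\quad\ell:=\|q-p\|\le2\varepsilon,\quad r:=2\Delta/\gamma(x),$$
so that $\kappa\Delta=4L\varepsilon r$. If $\ell^2\le2\varepsilon r$, then (1) gives $b-L\varepsilon re\leqq f(p)+A(q-p)$, and we are done.

Otherwise let $s:=2\varepsilon r/\ell^2\in[0,1)$, take $v$ from Lemma 5, and set
$$w:=s(q-p)+(1-s)v.$$
The squared distance from $x$ of each of the points $p+s(q-p)$ and $q-s(q-p)$ is at most
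$$\varepsilon^2-s(1-s)\ell^2=\varepsilon^2-2\varepsilon(1-s)r.$$
Their distance from $x$ is therefore at most $\varepsilon-(1-s)r$. Hence both $p+w$ and $q-w$ lie in $x+Z$.

By (1) and $sL\ell^2/2=L\varepsilon r$,
$$\begin{aligned}f(p)+Aw&\geqq(1-s)f(p)+sf(q)-L\varepsilon re+(1-s)Av\\&\geqq b+(1-s)(Av-u)-L\varepsilon re.\end{aligned}\tag{4}$$
The left-hand side belongs to $E_x(p)$. If $Av\geqq u$, the claim follows.

Now let $Av=u-ce$. We bound $c$ by making the opposite move at $q$. The Lipschitz property of the gradients gives $Df(q)v\leqq Av+2L\varepsilon re$. Using (1) twice, we get
$$\begin{aligned}f(q-w)&\geqq f(q)+sDf(q)(p-q)-(1-s)Df(q)v\\&\geqq(1-s)b+sa-(1-s)(u-ce)-3L\varepsilon re\\&=a+\big((1-s)c-3L\varepsilon r\big)e.\end{aligned}$$
The assumption on $a$ implies $(1-s)c\le3L\varepsilon r+\vartheta$. Inserting this into (4) yields $f(p)+Aw\geqq b-(4L\varepsilon r+\vartheta)e$. □

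## 4 Local and Global Decision Robust Efficiency

### 4.1 Approach using Convex Subproblems

Fix $x\in X$. For $z\in Z$, let $t(z)\ge0$ be the largest $t$ with $f(x+z)+te\in T(x)$, and put $a(z):=f(x+z)+t(z)e$. Choose any $p(z)\in x+Z$ with $a(z)\leqq f(p(z))$. We consider
$$(\mathrm{CP}_x)\qquad\delta_c(x):=\sup\{m\mid y\in X,\ f(y+z)+me\in E_x(p(z))\text{ for all }z\in Z\}.$$
The sets $E_x(p(z))$ are convex and stable under subtraction of $K$, and $f$ is $K$-convex. Hence $(\mathrm{CP}_x)$ is a convex problem in $(y,m)$. The pair $(x,0)$ is feasible. By (3), every feasible pair satisfies $f_Z(y)+me\subseteq T(x)$.

To apply Theorem 6 with a small $\Delta$, we show that a dominating solution cannot be much worse for any single perturbation.

**Lemma 7.** *Let $f_Z(y)+me\subseteq T(x)$, $d:=y-x$ and $\bar y:=(x+y)/2$. Then for all $z\in Z$*

*(a)* $f(y+z)+me\leqq f(x+z)+2L\varepsilon\|d\|e$,

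*(b)* $2f(\bar y+z)-f(x+z)+me\leqq f(x+z)+12L\varepsilon^2e$.

*Proof.* Fix $\lambda\in\Lambda$ and let $z^0$ maximize $f_\lambda(x+\cdot)$ over $Z$. The assumption gives
$$f_\lambda(y+z^0)+m\le f_\lambda(x+z^0).\tag{5}$$
The function $f_\lambda(y+\cdot)-f_\lambda(x+\cdot)$ is $L\|d\|$-Lipschitz and $\|z-z^0\|\le2\varepsilon$. This proves (a).

Let $H:=f_\lambda(\bar y+\cdot)-f_\lambda(x+\cdot)$ and $\alpha:=\|\nabla H(z^0)\|$. Apply (2) with $p=\bar y+z^0$ to $q=x+z^0$ and to $q=y+z^0$, and add. Together with (5), this gives $2H(z^0)+m\le-\alpha^2/(2L)$. By (1), $H(z)\le H(z^0)+2\varepsilon\alpha+2L\varepsilon^2$. Therefore
$$2H(z)+m\le-\frac{\alpha^2}{2L}+4\varepsilon\alpha+4L\varepsilon^2\le12L\varepsilon^2,$$
which is (b). □

We come to the main result. A fraction with denominator zero is read as $+\infty$.

**Theorem 8.** *Under the assumptions of Section 2, every $x\in X$ satisfies*
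$$\delta_c(x)\le\delta(x)\le2\delta_c(x)+\eta(x),$$
*where*
$$\eta(x):=\min\Big\{2L\varepsilon^2,\ \frac{96L^2\varepsilon^3}{\gamma(x)},\ \frac{256L^4\varepsilon^4}{\sigma\gamma(x)^2}\Big\}.$$

*Proof.* The first inequality follows from (3). Let $y\in X$ and $f_Z(y)+me\subseteq T(x)$. By (3), the pair $(y,m-2L\varepsilon^2)$ is feasible for $(\mathrm{CP}_x)$. Since $\delta_c(x)\ge0$, this gives the first term of $\eta(x)$. For the other two, let $\gamma(x)>0$, let $z\in Z$, and note that $f(x+z)\leqq a(z)$ and $f(x+z)\in E_x(p(z))$.

First, take $b:=2f(\bar y+z)-f(x+z)+me$. By convexity $b\leqq f(y+z)+me$, so $b\in T(x)$. Lemma 7(b) and Theorem 6 with $a=a(z)$ give $b-12\kappa L\varepsilon^2e\in E_x(p(z))$. Averaging this point with $f(x+z)$ shows that
$$\Big(\bar y,\ \frac{m-12\kappa L\varepsilon^2}{2}\Big)$$
is feasible for $(\mathrm{CP}_x)$. Hence $m\le2\delta_c(x)+96L^2\varepsilon^3/\gamma(x)$.

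Secondly, let $\sigma>0$ and take $b:=f(y+z)+me$. Lemma 7(a) and Theorem 6 give $b-2\kappa L\varepsilon\|d\|e\in E_x(p(z))$. We average with $f(x+z)$ again and use
$$\tfrac12\big(f(x+z)+f(y+z)\big)\geqq f(\bar y+z)+\tfrac\sigma8\|d\|^2e.$$
This yields
$$\delta_c(x)\ge\frac m2-\kappa L\varepsilon\|d\|+\frac\sigma8\|d\|^2\ge\frac m2-\frac{2\kappa^2L^2\varepsilon^2}{\sigma}=\frac m2-\frac{128L^4\varepsilon^4}{\sigma\gamma(x)^2}.$$
Taking the supremum over $(y,m)$ completes the proof. □

**Corollary 9.** *If $x$ is locally decision robust weakly efficient, then $\delta(x)\le\eta(x)$.*

*Proof.* Suppose that $(y,m)$ is feasible for $(\mathrm{CP}_x)$ with $m>0$. Then so is $(x+\beta(y-x),\beta m)$ for all $\beta\in(0,1]$, which contradicts local weak efficiency. Hence $\delta_c(x)=0$. □

**Corollary 10.** *Let $X$ be compact or $\sigma>0$. Let $x^0\in X$, and let $x^{j+1}$ be the $y$-part of an optimal solution of $(\mathrm{CP}_{x^j})$. Then $f_Z(x^{j+1})\subseteq T(x^j)$ for all $j$, and for $j\ge1$*
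$$\delta(x^j)\le2^{-j}\delta(x^0)+\max_{i<j}\eta(x^i).$$

*Proof.* The feasible pairs with $m\ge0$ form a nonempty compact set, so optimal solutions exist. We have $f_Z(x^{j+1})+\delta_c(x^j)e\subseteq T(x^j)$. Thus a solution that improves $x^{j+1}$ by $m$ improves $x^j$ by $m+\delta_c(x^j)$. With Theorem 8,
$$\delta(x^{j+1})\le\delta(x^j)-\delta_c(x^j)\le\tfrac12\big(\delta(x^j)+\eta(x^j)\big),$$
and induction finishes the proof. □

The following table lists the largest possible gap of a locally decision robust weakly efficient solution as $\varepsilon\to0$. The upper bounds are Corollary 9. In the lower bounds the function $f$ depends on $\varepsilon$, while the listed constants do not.

| Fixed constants | Largest gap | Lower bound |
|---|---|---|
| $L$ and $\sigma>0$ | order $\varepsilon^2$ | Remark 17 |
| $L$ and a positive lower bound on $\gamma(x)$ | order $\varepsilon^3$ | Example 18 |
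| $L$, $\sigma>0$ and a positive lower bound on $\gamma(x)$ | order $\varepsilon^4$ | Example 18 |

**Remark 11.** The results so far also hold if $Z$ is an intersection of closed balls of radius $\varepsilon$. In the proof of Theorem 6, the inclusion of $p+w$ and $q-w$ is then checked in each ball separately. Elsewhere only compactness, convexity and $\operatorname{diam}(Z)\le2\varepsilon$ are used. Ellipsoids reduce to balls by a linear change of variables. Boxes are not covered.

### 4.2 Approach using Worst-Case Perturbations

For strongly convex objectives, efficiency can almost be read off from the position of the worst perturbations.

**Definition 12.** *The set of* worst-case perturbations *of $x$ is*
$$W(x):=\{z\in Z\mid f(x+z)\in\operatorname{bd}(T(x))\}.$$
*We call $x\in X$* stationary *if for each $y\in X$ there is $z\in W(x)$ with $\langle z,y-x\rangle\ge0$.*

The set $W(x)$ is nonempty and compact. For $x\in\operatorname{int}(X)$, stationarity means $0\in\operatorname{conv}W(x)$.

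**Lemma 13.** *Let $\sigma>0$, $n\ge k$, $z\in W(x)$ and $p:=x+z$. Then $\|z\|=\varepsilon$, and there are $\lambda\in\Lambda$ and $\mu\ge0$ with $\nabla f_\lambda(p)=\mu z$ and $\langle\lambda,b\rangle\le f_\lambda(p)$ for all $b\in E_x(p)$.*

*Proof.* By (3), $f(p)$ is a boundary point of the convex set $E_x(p)$. A supporting functional lies in $K^*\setminus\{0\}$ and can be normalized to some $\lambda\in\Lambda$. Then $z$ maximizes $\langle\nabla f_\lambda(p),\cdot\rangle$ over $Z$.

If $\|z\|<\varepsilon$, then $\nabla f_\lambda(p)=0$, so $Df(p)$ has rank less than $k\le n$. A short vector $v\ne0$ in its kernel satisfies $p+v\in x+Z$ and $f(p+v)\geqq f(p)+\frac\sigma2\|v\|^2e$. This contradicts $z\in W(x)$. Hence $\|z\|=\varepsilon$, and the existence of $\mu$ follows. □

**Theorem 14.** *Let $\sigma>0$, $n\ge k$, $x\in X$, $\gamma(x)>0$ and $\rho:=32L^2\varepsilon^2/(\sigma\gamma(x))$.*

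*(a) If $x$ is locally decision robust weakly efficient, then $x$ is stationary.*

*(b) Let $x$ be stationary. Then $\delta(x)\le\sigma\rho^2/8$, and all $y\in X$ with $f_Z(y)\subseteq T(x)$ satisfy $\|y-x\|\le\rho$. At least one of these $y$ is decision robust efficient.*

*(c) If $\operatorname{conv}W(x)$ contains the ball of radius $\rho$ around $0$, then $x$ is decision robust strictly efficient.*

*Proof.* (a) If $x$ is not stationary, there are $d\in X-x$ and $c>0$ with
$$W(x)\subseteq U:=\{z\in Z\mid\langle z,d\rangle<-c\}.$$
For small $\beta>0$ and all $z\in U$ we have $\|z+\beta d\|<\varepsilon$, so $f(x+\beta d+z)\in\operatorname{int}(T(x))$ by Lemma 13. The compact set $Z\setminus U$ is disjoint from $W(x)$, so by continuity the same inclusion holds on it for small $\beta$. Hence $x$ is not locally weakly efficient.

(b) Let $y=x+d\in X$, $m\ge0$ and $f_Z(y)+me\subseteq T(x)$. Choose $z\in W(x)$ with $\langle z,d\rangle\ge0$, and take $p,\lambda,\mu$ from Lemma 13. Lemma 7(a) and Theorem 6 with $a=f(p)$ give
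$$f_\lambda(p+d)+m-2\kappa L\varepsilon\|d\|\le f_\lambda(p).$$
On the other hand, $f_\lambda(p+d)\ge f_\lambda(p)+\mu\langle z,d\rangle+\frac\sigma2\|d\|^2$. Since $2\kappa L\varepsilon=\sigma\rho/2$, we obtain
$$m\le\tfrac\sigma2\|d\|(\rho-\|d\|),$$
which implies both bounds.

The set of these $y$ is thus compact. Let $y^*$ minimize $\max_{z\in Z}f_{\lambda^0}(y+z)$ over it, where $\lambda^0\in\operatorname{int}(K^*)$. Any $y\in X$ with $f_Z(y)\subseteq f_Z(y^*)-K\setminus\{0\}$ would lie in the same set and have a smaller value. So $y^*$ is decision robust efficient.

(c) The point $x$ is stationary. Let $y=x+d\in X$ with $d\ne0$ and $f_Z(y)\subseteq T(x)$. By (b), $\|d\|\le\rho$. There is $z\in W(x)$ with $\langle z,d\rangle\ge\rho\|d\|\ge\|d\|^2$, whence $\|z-d\|<\varepsilon$. Lemma 13, applied at $y$, gives
$$f(x+z)=f(y+(z-d))\in\operatorname{int}(T(y))\subseteq\operatorname{int}(T(x)),$$
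a contradiction. □

## 5 Relationship to Results in the Literature

### 5.1 Relationship to Polyak's Convexity Principle

Polyak [Pol01] proved that a map with Lipschitz derivative sends small balls to convex sets if the derivative at the center is surjective. See [Ude13, Dym16] for extensions. The use of the room between a chord and the sphere in Theorem 6 is taken from this line of work.

The principle itself fails where it is needed here. At a weakly efficient $x\in\operatorname{int}(X)$ there is $\lambda\in\Lambda$ with $\|\nabla f_\lambda(x)\|\le L\varepsilon$, since otherwise all $f_\lambda$ have a common descent direction on $x+Z$. So the derivative is nearly rank deficient at the scale of the ball, and Example 4 shows that convexity can be lost. Theorem 6 allows the rank to drop by one. The missing direction is controlled by making opposite moves at two points.

### 5.2 Relationship to Methods of Robust Optimization

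For one objective, Bertsimas, Nohadani and Teo [BNT10] describe robust local minima by the absence of a direction pointing away from all worst implementation errors. Definition 12 and Theorem 14(a) carry their idea over to sets of outcomes. The main content of Theorem 14 is the converse in (b) and (c).

Problem $(\mathrm{CP}_x)$ linearizes the concave part of the dominance constraint, as in the concave-convex procedure [YR03]. That procedure normally guarantees only stationarity, while Corollary 10 is a global estimate.

The methods of [ENR20, EQ24] treat far more general problems and have no error floor $\eta$, but they rely on global optimization. Recent complexity results for single-objective robust problems can be found in [GW23, PKGH26]. We are not aware of an earlier local-to-global bound for decision robust efficiency with nonlinear convex objectives, or of a hardness result for the class considered next.

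## 6 Results for Convex Quadratic Objective Functions

In this section $K=\mathbb R^k_+$, all $f_i$ are convex quadratic functions, and all data are rational.

### 6.1 An Approximation Algorithm

Problem $(\mathrm{CP}_x)$ has infinitely many constraints, and choosing $p(z)$ is a nonconvex task. For quadratic objectives both difficulties can be handled. We use the following result of Bienstock [Bie16], which builds on [Bar93].

*Consider a fixed number of quadratic inequalities, one of them strictly convex, and let $\tau\in(0,1)$. In time polynomial in the input length and $\log(1/\tau)$, one can either prove infeasibility or find a point that violates each inequality by at most $\tau$.*

**Theorem 15.** *Let $k$ be fixed and let $X$ be a polytope given by linear inequalities. Let bounds $D\ge\operatorname{diam}(X+Z)$ and $G\ge\max_i\max_{X+Z}\|\nabla f_i\|$ be given, with $G>0$. For $x^0\in X$ and $\vartheta>0$, one can compute $x^*\in X$ with*
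$$f_Z(x^*)\subseteq T(x^0)\qquad\text{and}\qquad\delta(x^*)\le\eta(x^*)+12\vartheta$$
*in time polynomial in the input length and $GD/\vartheta$.*

*Proof.* *Nets.* For $y\in X$ we can compute a finite set $\mathcal N(y)\subseteq Z$ such that each $f(y+z)$, $z\in Z$, differs by at most $\vartheta$ in every component from some $f(y+z')$, $z'\in\mathcal N(y)$. To do so, cover $f(y)+[-GD,GD]^k$ by cubes of side $\vartheta/2$. For each cube $C$, apply the cited algorithm to the $2k+1$ inequalities $z\in Z$, $f(y+z)\in C$, and scale the returned point into $Z$. A tolerance $\tau$ of polynomial encoding length suffices.

*The subproblem.* Let $x$ be the current solution. For $z\in Z$, let $p(z)$ be the first point of $x+\mathcal N(x)$ that maximizes $\min_i(f_i(p)-f_i(x+z))$. Then $a(z)-\vartheta e\leqq f(p(z))$. With this choice, $(\mathrm{CP}_x)$ has a feasible pair $(\hat y,\hat m)$ with
$$\hat m\ge\tfrac12(\delta(x)-\eta(x))-2\vartheta.\tag{6}$$
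To see this, note that $\delta(x)$ is attained because $X$ is compact. If $\gamma(x)=0$ or $\kappa>1$, then $\eta(x)=2L\varepsilon^2$ and (3) applies. Otherwise repeat the proof of Theorem 8 with $a(z)-\vartheta e$ in place of $a(z)$ and $\Delta+\vartheta$ in place of $\Delta$, and average with $f(x+z)-\vartheta e$. The additional loss is $(\kappa+2)\vartheta/2\le2\vartheta$.

By separation, the constraint for $z$ is equivalent to $m\le M_{z,\lambda}(y)$ for all $\lambda\in\Lambda$, where, with $p=p(z)$,
$$M_{z,\lambda}(y):=f_\lambda(p)+\langle\nabla f_\lambda(p),x-p\rangle+\varepsilon\|\nabla f_\lambda(p)\|-f_\lambda(y+z).$$
This function is concave and $G$-Lipschitz in $y\in X$. It is $2\sqrt k\,GD$-Lipschitz in $\lambda$.

*Solving the subproblem.* Start at $y^1=x$. At an iterate $y^l$, use a grid in $\Lambda$ to find $(z^l,\lambda^l)\in\mathcal N(y^l)\times\Lambda$ and a rational $m^l$ with
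$$m^l\le\min_{\mathcal N(y^l)\times\Lambda}M_{z,\lambda}(y^l)\le M_{z^l,\lambda^l}(y^l)\le m^l+\vartheta.$$
By (3) and the net property, $f_Z(y^l)+(m^l-\vartheta)e\subseteq T(x)$. Now take a projected gradient ascent step for $M_{z^l,\lambda^l}$ with step size $D/(G\sqrt I)$, where $I:=\lceil2GD/\vartheta\rceil^2$. The standard regret estimate for this method [Zin03] gives
$$\frac1I\sum_{l=1}^I\big(M_{z^l,\lambda^l}(\hat y)-M_{z^l,\lambda^l}(y^l)\big)\le\frac{GD}{\sqrt I}\le\frac\vartheta2.$$
We round to a fixed grid before each projection. A mesh of polynomial encoding length raises this bound to at most $\vartheta$ and keeps all iterates of polynomial size.

Since $M_{z^l,\lambda^l}(\hat y)\ge\hat m$, the largest $m^l$ is at least $\hat m-2\vartheta$. By (6), the corresponding pair $(y,m):=(y^l,m^l-\vartheta)$ satisfies
$$f_Z(y)+me\subseteq T(x),\qquad m\ge\tfrac12(\delta(x)-\eta(x))-5\vartheta.$$

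*The outer loop.* If $m\le\vartheta$, then $\delta(x)\le\eta(x)+12\vartheta$ and we return $x$. Otherwise we replace $x$ by $y$, which lowers $\delta$ by more than $\vartheta$. As $\delta(x^0)\le GD$, this happens at most $GD/\vartheta$ times. □

### 6.2 Hardness of the Exact Problem

**Theorem 16.** *Let $k=2$, $X=\mathbb R^n$, let $Z$ be the unit ball, and let $f_1,f_2$ be strongly convex quadratic functions. Deciding whether a given $x$ is decision robust [weakly/·/strictly] efficient is strongly coNP-hard. This remains true if $x$ is known to be locally decision robust strictly efficient.*

*Proof.* We reduce from Exact Cover [Kar72]: given a $0/1$ matrix $B$ with $N-1$ nonzero columns, is there $\xi'\in\{0,1\}^{N-1}$ with $B\xi'=\mathbf 1$? For $\omega\in\mathbb R^N$ write $(\mathbf 1-\omega)/2=(\xi',\xi_N)$ and put
$$Q(\omega):=2\|B\xi'-\xi_N\mathbf 1\|^2+(1-\xi_N)^2.$$
Then $Q(\mathbf 1)=1$. If a cover exists, then $Q(\omega)=0$ for some $\omega\in\{\pm1\}^N$. Otherwise $Q(\omega)\ge2$ for all $\omega\in\{\pm1\}^N\setminus\{\mathbf 1\}$.

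For $j=1,\dots,N$ define vectors in $\mathbb R^2$ by
$$v^j:=(j,\,2N^2-j^2),\qquad\tau^j:=(1,-2j),\qquad\lambda^{j,\pm}:=(2j\pm\tfrac12,\,1).$$
For $i\ne j$ they satisfy
$$\langle\lambda^{j,\pm},v^j-v^i\rangle=(j-i)(j-i\pm\tfrac12)\ge\tfrac12,\quad\langle\lambda^{j,\pm},v^j\rangle\ge\tfrac12,\quad\langle\lambda^{j,\pm},\tau^j\rangle=\pm\tfrac12.\tag{7}$$
For a small $s>0$ and $p,q,u\in\mathbb R^N$ let
$$F(p,u):=\sum_{j=1}^N\big(p_j^2v^j+2p_ju_j\tau^j\big)+\big(5\|u\|^2+s^2Q(u/s)\big)e,$$
$$f(p,q):=F(p,s^2q),\qquad x:=(0,\mathbf 1/s).$$
Since $(\tau^j_i)^2<5v^j_i$ for $i=1,2$, both components of $f$ are strongly convex and nonnegative.

In this proof, the constants in $O(\cdot)$ are bounded by fixed polynomials in the size of $B$ and do not depend on $s$. We take $1/s$ to be a sufficiently large integer of polynomial magnitude. All numerators and denominators in the instance are then polynomially bounded. The Hessians of $F_1,F_2$ are $O(1)$. The linear map
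$$(\alpha,\beta)\mapsto\big(\langle\lambda^{j,+},\alpha v^j+\beta\tau^j\rangle,\ \langle\lambda^{j,-},\alpha v^j+\beta\tau^j\rangle\big)\tag{8}$$
has determinant $-(2N^2+j^2)$, so its inverse has norm $O(1)$. We write $\iota^j$ for the $j$-th unit vector of $\mathbb R^{2N}$.

*Step 1: the set $f_Z(x)$.* For $z=(\zeta,\zeta')\in Z$ we have
$$f(x+z)=\sum_i\big(\zeta_i^2v^i+2s\zeta_i\tau^i\big)+O(s^2).\tag{9}$$
Fix $j$ and $\varsigma\in\{\pm1\}$ with $\varsigma\zeta_j\ge0$, and put $\beta:=1-\zeta_j^2$. Apply $\lambda^{j,\pm}$ to (9). By (7), the quadratic terms contribute at most $\langle\lambda^{j,\pm},v^j\rangle-\beta/2$. The linear terms with $i\ne j$ contribute $O(s\sqrt\beta)\le\beta/8+O(s^2)$. The remaining term is $\pm s\zeta_j\le\pm\varsigma s+s\beta$. Hence
$$\langle\lambda^{j,\pm},f(x+z)-v^j\rangle\le\pm\varsigma s-\tfrac14(1-\zeta_j^2)+O(s^2).\tag{10}$$

*Step 2: if $y=(p,q)$ satisfies $f_Z(y)\subseteq T(x)$ and $u:=s^2q$, then*
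$$p=O(s^2)\quad\text{and}\quad u=s\omega+O(s^2)\quad\text{for some }\omega\in\{\pm1\}^N.\tag{11}$$
Put $\ell^j:=p_jv^j+u_j\tau^j$. For $\varsigma=\pm1$,
$$f(y+\varsigma\iota^j)=f(y)+v^j+2\varsigma\ell^j\geqq v^j+2\varsigma\ell^j.$$
This point lies in $T(x)$. By (10) there is a sign $\pi(\varsigma)$ such that, for both weights,
$$2\varsigma\langle\lambda^{j,\pm},\ell^j\rangle\le\pm\pi(\varsigma)s+O(s^2).$$
If $\pi(1)=\pi(-1)$, adding the inequalities for $\varsigma=1$ and $\varsigma=-1$ gives $0\le-2s+O(s^2)$ for one of the weights, which is false. Thus $\omega_j:=\pi(1)=-\pi(-1)$, and $\langle\lambda^{j,\pm},\ell^j-s\omega_j\tau^j\rangle=O(s^2)$. Inverting (8) proves (11).

*Step 3: if moreover $\omega=\mathbf 1$, then $y=x$.* Let $d=(d',d''):=(p,u-s\mathbf 1)=O(s^2)$. Fix $j$, $\varsigma$ and $\lambda\in\{\lambda^{j,+},\lambda^{j,-}\}$. Let $z^*$ maximize $\langle\lambda,f(x+\cdot)\rangle$ over the half ball $H:=\{z\in Z\mid\varsigma\zeta_j\ge0\}$.

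Comparing (10) with the value (9) at $\varsigma\iota^j$ shows $1-(\zeta_j^*)^2=O(s^2)$. Therefore $z^*=\varsigma\iota^j+O(s)$ and
$$f(y+z^*)=f(x+z^*)+O(s^2)=v^j+2\varsigma s\tau^j+O(s^2).$$
Choose $z\in Z$ with $f(y+z^*)\leqq f(x+z)$. If $z\notin H$, then (10) with $-\varsigma$ gives $s\le-s+O(s^2)$ for one of the two weights. So $z\in H$, and
$$\langle\lambda,f(y+z^*)\rangle\le\langle\lambda,f(x+z^*)\rangle.$$
In the coordinates $(p,u)$, the point $x+z^*$ is $\varsigma\iota^j+O(s)$. By convexity, the derivative of $\langle\lambda,F\rangle$ at this point in the direction $d$ is nonpositive. This means
$$2\varsigma\langle\lambda,d'_jv^j+d''_j\tau^j\rangle\le O(s)\|d\|.$$
The inequality holds for all $j$, both signs $\varsigma$ and both weights. Inverting (8) gives $\|d\|\le O(s)\|d\|$, so $d=0$.

Steps 2 and 3 show that $x$ is always locally decision robust strictly efficient.

*Step 4: reflections.* The map $R_\omega$ that multiplies $p_j$ and $q_j$ by $\omega_j$ preserves $Z$ and all terms of $f$ except $Q$. For $y$ as in (11) and $z\in Z$, it follows that
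$$f(R_\omega y+R_\omega z)=f(y+z)+s^2\big(1-Q(\omega)+O(s)\big)e.\tag{12}$$
If a cover exists, take $\omega$ with $Q(\omega)=0$ and $y=R_\omega x$. Then (12) gives $\delta(x)\ge s^2/2$, so $x$ is not weakly efficient.

If no cover exists, let $f_Z(y)\subseteq T(x)$ and take $\omega$ from (11). Suppose that $\omega\ne\mathbf 1$. Then (12) gives $f_Z(R_\omega y)+\frac{s^2}2e\subseteq T(x)$, and Step 3 gives $R_\omega y=x$. This is impossible, as one sees by maximizing $f_1$ over $x+Z$. Hence $\omega=\mathbf 1$ and $y=x$, so $x$ is strictly efficient. □

**Remark 17.** The construction has two further consequences.

- The term $\eta(x^*)$ cannot be dropped from Theorem 15 unless $\mathrm P=\mathrm{NP}$. Take $X=[-1/s,1/s]^{2N}$, $x^0=x$ and $\vartheta=s^2/48$. Then $GD/\vartheta$ is polynomially bounded, and the output would differ from $x$ exactly when a cover exists.
- Fix one instance with a cover, and use $\varepsilon^2f(\cdot/\varepsilon)$ with the ball of radius $\varepsilon$. The constants $L$ and $\sigma>0$ are unchanged, and the locally efficient solution $\varepsilon x$ has gap at least $s^2\varepsilon^2/2$. So no order beyond $\varepsilon^2$ is possible without a lower bound on $\gamma$.

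## 7 Conclusions

For smooth convex objectives, a convex feasible set and perturbations in a ball, we have determined the order of the difference between local and global decision robust efficiency. If $\gamma$ is bounded away from zero, it is $\varepsilon^3$ for convex and $\varepsilon^4$ for strongly convex objectives. Without such a bound it is $\varepsilon^2$. Up to these errors, every solution can be improved to an efficient one by convex subproblems, provided the feasible set is compact or the objectives are strongly convex. The exact problem is coNP-hard in general, even for two quadratic objectives.

Two questions remain open. Our proof uses the curvature of the ball, and it is not clear which condition should replace it for boxes. Also, the functions in Example 18 have discontinuous second derivatives, so uniform bounds on higher derivatives might allow larger exponents.

## Appendix A An Example for the Sharpness of the Exponents

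**Example 18.** Let $K=\mathbb R^2_+$ and let $\varepsilon$ be sufficiently small. We write points as $P=(t,w,s)$ and treat two cases together. In Case I the coordinate $s$ is absent, that is, it is always $0$.

| | $n$ | $h$ | $\theta$ | $S$ |
|---|---|---|---|---|
| Case I | $2$ | $\varepsilon^2$ | $1$ | $0$ |
| Case II | $3$ | $\varepsilon^{3/2}/2$ | $0$ | $4\varepsilon$ |

Define
$$\psi(w):=\max\{w+h,\,-7(w+h)\}^2,\qquad\chi(P):=\max\{0,\,-t-\tfrac\varepsilon2-w-s\}^2,$$
$$g(P):=\psi(w)+\theta t^2+\chi(P),\qquad f:=(g+t,\ g-t).$$
Then (1) holds with $L=104$, and with $\sigma=2$ in Case I and $\sigma=0$ in Case II. Moreover,
$$f(P')+me\leqq f(P)\quad\Longleftrightarrow\quad g(P')+|t'-t|+m\le g(P).\tag{13}$$
Let
$$x:=(-\varepsilon,0,0),\qquad\tau:=\frac{5h^2}{2\varepsilon},\qquad d:=(-\tau,3h,S).$$
Let $X$ be the segment from $x$ to $x+d$, which corresponds to $\Omega=X+Z$. We have $h^2=o(\tau)$, $\tau=o(h)$ and $h=o(\varepsilon)$. On $x+Z$, we have $0\le g=O(\varepsilon^2)$ and $\nabla g=O(\varepsilon)$. In particular, $\gamma(x)\ge1/2$.

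*The solution $x$ is locally decision robust weakly efficient.* Let $z^*:=(\sqrt{\varepsilon^2-h^2},h,0)$ and $P^*:=x+z^*$, with first coordinate $t^*=O(\varepsilon^2)$. We claim that
$$g(P)\le g(P^*)+|t-t^*|\qquad\text{for all }P\in x+Z.$$
For $t<-\varepsilon^{3/2}$ this follows from $g(P)=O(\varepsilon^2)$. Otherwise $w^2+s^2\le2\varepsilon^{5/2}$, so $\chi(P)=0$. Furthermore,
$$w^2\le h^2+2\varepsilon|t-t^*|\qquad\text{and}\qquad\psi(w)\le\psi(h)+49\max\{0,w^2-h^2\}.$$
Together with $t^2\le(t^*)^2+4\varepsilon|t-t^*|$, this gives $g(P)\le g(P^*)+102\varepsilon|t-t^*|$, and the claim follows.

By (13), $f(P^*)$ lies on the boundary of $T(x)$. Since $\langle z^*,d\rangle\ge h^2/2>0$, we have $P^*\in x+\beta d+Z$ for all small $\beta>0$. For these $\beta$, the set $f_Z(x+\beta d)$ is not contained in $\operatorname{int}(T(x))$.

*The gap of $x$ is at least $h^2$.* If $r\ge2h$ and $|w'-3h|\le r$, then
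$$\sqrt{\psi(w')}\le\max\{r+4h,\,7(r-4h)\}\le7(r-h)-h=\sqrt{\psi(-r)}-h,$$
and hence
$$\psi(w')\le\psi(-r)-h^2.\tag{14}$$
Let $P'=(t',w',s')=x+d+z$ with $z\in Z$. Note that $s'\ge0$. We find $P\in x+Z$ that satisfies (13) with $m=h^2$.

First, let $z_1\ge\varepsilon/2$. Put $r:=\sqrt{\varepsilon^2-(z_1-\tau)^2}$ and $P:=(t',-r,0)$. Then $r\ge|z_2|$ and $r^2\ge5h^2-\tau^2\ge4h^2$. Also $\chi(P)\ge\chi(P')$. So (14) gives $g(P')+h^2\le g(P)$.

Secondly, let $z_1<\varepsilon/2$. Put $r:=\sqrt{\varepsilon^2-z_1^2}$ and $P:=(z_1-\varepsilon,-r,0)$, so that $|t'-t|=\tau$. We have $\psi(w')\le\psi(-r)+36h^2$. This follows from (14) if $r\ge2h$, and from $w'\in[h,5h]$ otherwise. Also $t'^2-t^2\le5\varepsilon\tau=O(h^2)$.

The number $A:=\varepsilon/2-z_1+r$ lies in $[\frac{\sqrt3}2\varepsilon,\,2\varepsilon]$, and
$$\chi(P)=A^2,\qquad\chi(P')\le\max\{0,A-2h-s'\}^2.$$
In Case I this gives $\chi(P)-\chi(P')\ge4h(A-h)\ge3\varepsilon h=6\tau/5$. In Case II we have $s'\ge3\varepsilon$, so $\chi(P)-\chi(P')=A^2\ge3\varepsilon^2/4=6\tau/5$. In both cases
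$$g(P)-g(P')\ge\tfrac65\tau-O(h^2)\ge\tau+h^2.$$

Therefore $\delta(x)\ge\varepsilon^4$ in the strongly convex Case I, and $\delta(x)\ge\varepsilon^3/4$ in the convex Case II.
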